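\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\E{\mathbb E}
\def\bE{\mathbf E}
\def\bP{\mathbf P}
\def\Sp{\mathbb S}
\def\bq{\mathbf q}
\def\tr{\operatorname{tr}}
\def\Tr{\operatorname{Tr}}
\def\cH{\mathcal H}
\def\cL{\mathcal L}
\def\cP{\mathcal P}

\begin{document}

\title{Bipartite spin models with orthogonally invariant couplings reduced to their isolated parties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two parties of spins of comparable sizes, each with an arbitrary internal Hamiltonian, coupled through a matrix $BO$, where $O$ is a Haar orthogonal matrix and $B$ has bounded norm. At every temperature, we show that the quenched pressure is asymptotically given by a variational formula in which the parties no longer interact. Each party splits into at most $N^2$ pure phases, and a phase enters only through its response to hierarchical Gaussian fields. The result holds more generally for any measure on the sphere placed in any randomly rotated Lipschitz landscape. For two free Ising parties coupled by a multiple of $O$, it gives the thermodynamic limit in terms of one-spin quantities. The proof replaces Gaussian interpolation by a random walk of transfer matrices, along which the response of a pure phase obeys a Hamilton-Jacobi equation.
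\end{abstract}

\section{Introduction}

Systems made of two interacting groups of variables appear in neural networks, in signal processing and in models of competing populations. Each group usually has a structure of its own, and the basic question is what the thermodynamics of the separate groups tells us about the coupled system.

Barra, Galluzzi, Guerra, Pizzoferrato and Tantari \cite{BGGPT}, following \cite{BGG}, gave this question a mechanical form. They evolve the pressure by a Hamilton-Jacobi equation whose Cauchy datum consists of two decoupled, internally interacting parties. Their solution is exact for Curie-Weiss parties and is a replica symmetric approximation for spin glasses.

For independent Gaussian couplings and product reference measures, replica symmetry breaking is now understood. The convex case was settled in \cite{BCMT,Pan}. The non-convex case, approached through Hamilton-Jacobi equations in \cite{Mou}, was settled in \cite{CIM,BM,BCHIM}; see also \cite{CCM}.

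Much less is known when the law of the couplings is only invariant under rotations, so that their entries are dependent and their spectrum is arbitrary. Such models have long been studied by non-rigorous methods \cite{MPR,OW,Kab}. For a single party of free Ising spins with a quadratic Hamiltonian, the replica symmetric formula was proved at high temperature in \cite{FW}, and the pressure was determined at all temperatures in \cite{OAI}. The latter is the closest earlier result known to us.

In this paper we treat an arbitrary measure on the sphere in an arbitrary Lipschitz landscape, rotated at random. The spins need not be free, and the landscape need not be quadratic or convex. This covers two parties with arbitrary self-interactions and an orthogonally invariant mutual coupling of bounded norm. We prove that, at every temperature, the pressure is determined by the responses of the pure phases of the isolated parties.

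Gaussian interpolation is not available for a Haar matrix. We use instead the fact that a long product of small random elements of $O(N,N)$ contracts the graph of a Haar matrix. These products are the transfer matrices of a disordered wire \cite{MPK}. We show that, up to an explicit drift, our variational formula is conserved along the product. For the lower bound, a pure phase must be selected afresh after each factor. This is possible because the functional is convex in the inverse susceptibility, and because one small factor creates no kinks. The last fact rests on an extension of the concavity theorem of Boursier, Chen, Ho, Issa and Mourrat \cite{BCHIM} to Hamiltonians that are weakly nonlinear in the disorder.

The paper has two parts. The first states and proves the formula for arbitrary parties. The second applies it to free Ising spins.

\section{Interacting parties}

\subsection{The Model}

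Let $\sigma\in\{-1,1\}^N$, $\tau\in\{-1,1\}^{N_\tau}$ and
\be\label{ham}
H_N(\sigma,\tau)=U_\sigma(\sigma)+U_\tau(\tau)-\tau\cdot BO\sigma .
\ee
Here $U_\sigma,U_\tau$ are arbitrary functions, $B$ is an $N_\tau\times N$ matrix and $O$ is Haar distributed in $O(N)$. The inverse temperature is absorbed in $U_\sigma,U_\tau,B$. If these are random and independent of $O$, we condition on them.

Let $\Sp$ be the unit sphere of $\mathbb R^N$, with uniform probability $dx$. Put
\[
\mu_1=\sum_\sigma e^{-U_\sigma(\sigma)}\delta_{\sigma/\sqrt N},\qquad
g(y)=\frac1N\ln\sum_\tau e^{-U_\tau(\tau)+\sqrt N\,\tau\cdot By}.
\]
The function $g$ is Lipschitz with constant $\|B\|\sqrt{N_\tau/N}$, and the quenched pressure is
\be\label{press}
A_N=\frac1N\E\ln\mathcal Z(O),\qquad \mathcal Z(O)=\int e^{Ng(Ox)}\,d\mu_1(x).
\ee
From now on $\mu_1$ is any nonzero finite measure on $\Sp$, and $g$ is any Lipschitz function. The second party is represented by the measure $\mu_2=e^{Ng(y)}dy$.

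A \emph{path} is a bounded, nondecreasing, right-continuous function $q:[0,1)\to[0,\infty)$. We set $q(0-)=0$ and $q(1)=q(1-)$, and write $\langle\cdot,\cdot\rangle$ for the product of $L^2[0,1)$. Let $\zeta_l=l/(k+1)$. A \emph{$k$-step path} vanishes on $[0,\zeta_1)$ and increases only at $\zeta_1,\dots,\zeta_k$, by amounts $\Delta_l$. Take independent standard Gaussian vectors $z_l\in\mathbb R^N$, and let $Z=N^{-1/2}\sum_l\sqrt{\Delta_l}\,z_l$. The \emph{response} of a measure $\mu$ is $\psi_\mu(q)=X_0/N-q(1)/2$, where
\be\label{rec}
X_k=\ln\int e^{NZ\cdot x}d\mu(x),\qquad X_{l-1}=\zeta_l^{-1}\ln\E_{z_l}e^{\zeta_lX_l}.
\ee
It extends to all paths by the standard bound $|\psi_\mu(q)-\psi_\mu(q')|\le\frac12\|q-q'\|_1$ \cite{Gue,Mou}.

We call $\mu$ \emph{$\epsilon$-pure} if
\[
\psi_\mu(q)+\psi_\mu(q')\le2\psi_\mu\big(\tfrac{q+q'}2\big)+\epsilon\qquad\text{for all paths }q,q'\le1/\epsilon .
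\]
A sequence of measures is \emph{pure} if its terms are $\epsilon_N$-pure with $\epsilon_N\to0$.

Let $\cP_\delta$ be the set of paths $p\le1-\delta$. For $p\in\cP_\delta$ define
\be\label{sp}
\zeta(r)=|\{u:p(u)\le r\}|,\qquad s(r)=\Big(\int_r^1\zeta\Big)^{-1},\qquad q_p(u)=\int_0^{p(u)}s^2dr .
\ee
The response of the uniform measure converges to a function $\psi_\circ$. The classical Gaussian computation for the spherical model \cite{Tal,CM} gives its value and its differential:
\be\label{sphere}
\psi_\circ(q_p)=\frac12\int_0^1\Big(s-s^2+\frac r{(1-r)^2}\Big)dr,\qquad
d\psi_\circ(q_p)=-\frac12\langle p,\,\cdot\,\rangle .
\ee
The integrand vanishes for $r\ge1-\delta$. For two responses we put
\be\label{V}
V_\delta(\psi_1,\psi_2)=\inf_{p\in\cP_\delta}\ \sup_{q_1+q_2=q_p}\big\{\psi_1(q_1)+\psi_2(q_2)-\psi_\circ(q_1+q_2)\big\},
\ee
where $q_1,q_2$ are paths.

\begin{theorem}\label{main}
Fix $L$. For each $N$, let $\mu_1$ be a nonzero finite measure on $\Sp$ and let $g$ be $L$-Lipschitz.
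\begin{itemize}
\item[(a)] If $\mu_1=\sum_i\mu_{1,i}$ and $\mu_2=\sum_j\mu_{2,j}$ are sums of $e^{o(N)}$ measures, then for every $\delta>0$
\[
A_N\le\max_{i,j}V_\delta(\psi_{\mu_{1,i}},\psi_{\mu_{2,j}})+o(1).
\]
\item[(b)] If $\nu_1\le\mu_1$ and $\nu_2\le\mu_2$ are pure sequences, then
\[
A_N\ge V_\delta(\psi_{\nu_1},\psi_{\nu_2})-\omega(\delta)-o(1),
\]
where $\omega$ depends only on $L$ and $\omega(0+)=0$.
\item[(c)] There is a universal sequence $\epsilon_N\to0$ such that every finite measure on $\Sp$ can be partitioned into at most $N^2$ $\epsilon_N$-pure parts, called phases, and a remainder of relative mass at most $e^{-N/\epsilon_N}$. For any such phases of $\mu_1$ and $\mu_2$,
\be\label{formula}
\lim_{\delta\to0}\limsup_{N\to\infty}\Big|A_N-\max_{i,j}V_\delta(\psi_{\mu_{1,i}},\psi_{\mu_{2,j}})\Big|=0 .
\ee
\end{itemize}
\end{theorem}

\begin{remark}
The sequences are arbitrary, so the errors are uniform in the parties. The phases of a party, and their responses, do not depend on the other party. In general they remain $N$-dimensional objects, since even $\psi_{\mu_1}(0)$ is the pressure of an arbitrary spin system.
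\end{remark}

\begin{remark}
For constant paths, the expression in braces in (\ref{V}) has the form of the expectation consistent free energy of \cite{OW}. Part (a) thus contains a replica symmetric upper bound, with no condition on the relative strength of the self and mutual interactions. The splitting $q_1+q_2=q_p$ is an analogue, for general landscapes, of subordination in free convolution \cite{Bia}.
\end{remark}

\subsection{First step: Pure phases}

A \emph{system} is a nonzero finite measure $\mu$ on $\Sp\times\Sp$, with points $v=(x,y)$ and mass $|\mu|$. Its response at $\bq=(q_1,q_2)$ is defined by (\ref{rec}) with two independent fields $Z=(Z_1,Z_2)$ and exponent $NZ\cdot v$, subtracting $(q_1(1)+q_2(1))/2$. For a product measure it is the sum of the two responses. Purity and $V_\delta$ extend to systems in the obvious way. Paths will be bounded by some $R$, on which constants $C$ may depend. Such paths form a compact subset of $L^1$.

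For a general exponent $H$, write $X_0[H]$ for the outcome of (\ref{rec}). Let $\bP$ be the law of $(z_1,\dots,z_k,v)$ with density $\exp(H-X_k+\sum_l\zeta_l(X_l-X_{l-1}))$. We write $\bE$ for its expectation and $\bE_l$ for conditioning on $z_1,\dots,z_l$. Jensen's inequality, applied level by level, gives
\be\label{tilt}
X_0[H']-X_0[H]\ \ge\ \zeta_1^{-1}\ln\bE e^{\zeta_1(H'-H)}\ \ge\ \bE(H'-H).
\ee
If $|\nabla_ZH|\le CN$, then by Girsanov's theorem $Z$ is, under $\bP$, a copy of the original Gaussian field plus a drift of norm at most $C$. So $|Z|$ has bounded moments. By (\ref{tilt}), moving every point of a system by at most $d$ changes its response by at most $Cd$.

In a sum of $m$ measures, one term has $\bP$-probability at least $1/m$. Applying (\ref{tilt}) to it and optimizing over $k$, we get for $\ln m\le N$
\be\label{union}
\max_i\psi_{\mu_i}\le\psi_{\mu_1+\dots+\mu_m}\le\max_i\psi_{\mu_i}+C\sqrt{N^{-1}\ln m}.
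\ee
Finally, $\mu\mapsto e^{N\psi_\mu}$ is concave, by the reverse Minkowski inequality.

We now define the dynamics. An element $M$ of $O(N,N)$ preserves $|x|^2-|y|^2$. For $v\in\Sp\times\Sp$, the two halves of $Mv$ therefore have a common norm $\rho(v)$. We let $M\mu$ be the image of $e^{-N\varphi(\ln\rho)}\mu$ under $v\mapsto Mv/\rho$. The \emph{gauge} $\varphi$ is a smooth function with
\[
\varphi(0)=0,\qquad\varphi'(0)=1+\theta,\qquad 0\le\theta\le1,
\]
and with its first four derivatives bounded by a fixed constant. The \emph{standard gauge} $\varphi(t)=t$ gives a group action. A \emph{step} of length $h$ is the matrix $M=M(\sqrt h\,G)$, where $G$ is $N\times N$ with independent $\mathcal N(0,1/N)$ entries and
\[
M(Y)=\exp\sin\begin{pmatrix}0&Y^T\\Y&0\end{pmatrix}\in O(N,N).
\]
Because of the sine, $\|M^{\pm1}\|\le e$, and by Duhamel's formula each derivative of $M(Y)$ is bounded in operator norm, uniformly in $N$ and $Y$. In particular $\psi_{M\mu}(\bq)$ is a $C$-Lipschitz function of $G$, and has Gaussian concentration at scale $N^{-1/2}$.

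For $\epsilon=0$, the next lemma is the concavity at a prescribed spin law of \cite{BCHIM}. We take from there the use of finite trees with log-concave weights. The Bochner argument is related to the matrix-valued Brascamp-Lieb inequality \cite{CE}.

\begin{lemma}\label{bochner}
Let $\nu$ be a probability of full support on a finite set $\Sigma$. For $\sigma\in\Sigma$, let $W_\sigma(Z,G)$ be smooth, with first derivatives bounded by $C_0$ and derivatives of orders $2,3,4$ bounded by $\epsilon\le1/(4+4R)$, as multilinear forms for the Euclidean norm. Then, on pairs of $k$-step paths bounded by $R$, the function
\[
\Psi(\bq)=\min_{w\in\mathbb R^\Sigma}\Big\{\frac1N\E_GX_0[N(W+w)]-\nu\cdot w\Big\}
\]
satisfies
\be\label{semi}
\Psi(\bq)+\Psi(\bq')-2\Psi\big(\tfrac{\bq+\bq'}2\big)\le C\epsilon\|\bq-\bq'\|_\infty^2,\qquad C=C(C_0,R).
\ee
\end{lemma}

\begin{proof}
Take a spherically symmetric finite tree of depth $k$. Give each node at depth $l$ an independent copy of $z_l$ and an independent standard Gumbel variable divided by $\zeta_l$. For a leaf $\alpha$, let $Z_\alpha$ be the field and $\gamma_\alpha$ the sum of the Gumbel terms along its branch. For $i=(\sigma,\alpha)$ put
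\[
H_i=NW_\sigma(Z_\alpha,G)+Nw_\sigma+\gamma_\alpha,\qquad\phi=\ln\sum_ie^{H_i}.
\]
Let $Y_j$ be i.i.d.\ and positive, with $\E|\ln Y|<\infty$ and a finite moment of some order above $\zeta$, and let $\gamma_j$ be standard Gumbel. Then $m^{-1/\zeta}\sum_{j\le m}e^{\gamma_j/\zeta}Y_j$ converges in law to $(\E Y^\zeta)^{1/\zeta}$ times a fixed stable variable, together with its logarithmic moment and its moments of order below $\zeta$. Send the branching numbers to infinity one at a time, starting from the root. Then $\E\phi$, minus a constant, converges to $\E_GX_0$. These functions are convex in $w$, and the limit problem is coercive modulo constants, so the minima converge too.

It is therefore enough to treat $\E\phi$. Move $\bq$ with velocity $\dot\bq$, $\|\dot\bq\|_\infty=1$, and move $w$ with velocity $c/N$. We show that, for a suitable $c$, the second derivative of $\E\phi$ is at most $C\epsilon N$. This gives (\ref{semi}) for the minimum over $w$.

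Let $\Omega$ be the Gibbs average on replicas $1,2,\dots$ of $i$. Let $\dot q_{12}/N$ be the derivative of the covariance matrix of their fields, and put
\[
K_{12}=N\nabla_ZW_1\cdot\dot q_{12}\nabla_ZW_2,\qquad d_1=\tfrac12K_{11}+\tfrac12\nabla_Z\cdot\dot q_{11}\nabla_ZW_1 .
\]
Let $\bar K_1$ be the average of $K_{12}$ over the second replica, and let $\tilde K$ be $K$ centred in both replicas. By the heat equation, the first derivative of $\E\phi$ is $\E\Omega(c_1+d_1-\frac12K_{12})$, and the second is
\be\label{second}
\E\operatorname{Var}_\Omega(c+d-\bar K)-\tfrac12\|\tilde K\|^2+O(\epsilon N).
\ee
Norms are taken in $L^2(\E\Omega)$. The error collects the terms in which a derivative falls on $K$ or $d$.

Use as coordinates the standard Gaussian and Gumbel variables. Let $e^{-V}$ be their density and $\omega_i$ the Gibbs weights. For smooth compactly supported functions $u_i$, put
\[
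y_i=\nabla u_i-\Omega(\nabla u),\qquad (\mathcal Du)_i=-\frac{\operatorname{div}(\omega_ie^{-V}y_i)}{\omega_ie^{-V}},\qquad U_{12}=y_1\cdot(\nabla H_2-\Omega(\nabla H)).
\]
The Hessian of $V-\ln\omega_i$ is $\nabla^2V+\Omega(\nabla^2H)-\nabla^2H_i+\operatorname{Cov}_\Omega(\nabla H)$. The matrices $\nabla^2H_i$ involve only the Gaussian coordinates and have norm at most $1/4$. Let $y'$ be the Gaussian components of $y$. Integrating by parts twice,
\[
\|\mathcal Du\|^2\ge\E\Omega\big(\Tr(\nabla y)^2\big)+\tfrac12\|y'\|^2+\|U\|^2 .
\]
The matrix $\nabla y_i-\Omega(\nabla y)=\nabla^2u_i-\Omega(\nabla^2u)$ is symmetric, so $\Omega(\Tr(\nabla y)^2)\ge\Tr(\Omega(\nabla y))^2$. Differentiating $\Omega(y)=0$ shows that the last trace equals $\Omega(U_{12}U_{21})$. With $U^s$ the symmetric part of $U$, we obtain
\[
\|\mathcal Du\|^2\ge2\|U^s\|^2+\tfrac12\|y'\|^2 .
\]
On the other hand $U$ is centred in both replicas, so
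\[
\E\Omega\big((\bar K-d)\mathcal Du\big)=\E\Omega\big(\nabla(\bar K-d)\cdot y\big)\le\|\tilde K\|\|U^s\|+C\epsilon\sqrt N\|y'\| .
\]
Hence the projection of $\bar K-d$ on the closure of the range of $\mathcal D$ has squared norm at most $\frac12\|\tilde K\|^2+C\epsilon^2N$.

A function $f$ orthogonal to this range solves $\operatorname{div}(e^{-V}(\operatorname{diag}\omega-\omega\omega^T)\nabla f)=0$. This system is elliptic in the differences $f_i-f_j$, which are therefore smooth. Testing it against $\chi^2f$, for a cutoff $\chi$, gives
\[
\E\chi^2\operatorname{Var}_\Omega(\nabla f)\le4\E|\nabla\chi|^2\operatorname{Var}_\Omega(f).
\]
Letting $\chi\uparrow1$, the differences are constant. So there are constants $c_i$ with
\[
\E\operatorname{Var}_\Omega(c+d-\bar K)\le\tfrac12\|\tilde K\|^2+C\epsilon^2N .
\]
Averaging over the automorphisms of the tree, we may assume that $c$ depends only on $\sigma$. Now use (\ref{second}).
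\end{proof}

\begin{lemma}\label{phases}
Fix $R$ and $0\le h\le h_0(R)$. There is a sequence $\epsilon_N\to0$ such that, for every gauge, every system can be partitioned into at most $N^2$ cells and a remainder of relative mass at most $e^{-N/\epsilon_N}$, with the following property. Each cell $\nu$ is $\epsilon_N$-pure, and $\E\psi_{M\nu}$ satisfies (\ref{semi}) on paths bounded by $R$, with right side $C\|\bq-\bq'\|_\infty^2+\epsilon_N$.
\end{lemma}

\begin{proof}
Moving points by at most $1/N$, we may assume that $\mu$ has finite support. Normalize $|\mu|=1$. For a subset $S$ of the support, let $\nu_S=\mu(\cdot\,|S)$ and
\[
\Psi_S(\bq)=\min_w\big\{\E\psi_{M(e^{Nw}\mu|_S)}(\bq)-\nu_S\cdot w\big\}.
\]
We first check that Lemma \ref{bochner} applies to $\Psi_S$ up to $o(1)$. Let $\pi(Z)=Z\,\pi_0(|Z|^2/R'^2)$, where $\pi_0$ is a smooth cutoff equal to $1$ on $[0,1]$. Put
\[
W_v=Z\cdot v+\pi(Z)\cdot(Mv/\rho-v)-\varphi(\ln\rho).
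\]
This is the true exponent, divided by $N$, when $|Z|\le R'$. For large $R'$ that event has probability at least $1/2$ under both tilted laws. So by (\ref{tilt}) the truncation changes the response by $O(k/N)$, whatever the weights. The derivatives of $W$ of orders $2,3,4$ are small if $R'$ is large and then $h$ is small. They vanish if $h=0$.

Fix $\epsilon>0$ and a finite $\epsilon$-net of pairs of $k$-step paths. For $\bq$ in the net, let $w$ be the minimizer when $S$ is the whole support. Let $\bP$ be the corresponding tilted law given $G$, so that $\E\bP(v)=\mu(v)$. The exponent is bounded by $CN(1+|Z|)$. Hence $\E\bP(v)$ is within a factor $e^{CN}$ of $\mu(v)e^{Nw_v}/|e^{Nw}\mu|$, and $w$ has oscillation at most $C$.

By the pigeonhole principle there is a set $S$ with $\mu(S)\ge1/m(\epsilon)$ on which all these minimizers oscillate by at most $\epsilon$. For any $w'$, (\ref{tilt}) gives
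\[
\psi_{M(e^{Nw'}\mu|_S)}\ge\psi_{M(e^{Nw}\mu)}+\bE[w'-w\,|\,S]+\frac{\ln\bP(S)}{N\zeta_1}.
\]
Average over $G$ with the bounded density $\bP(S)/\mu(S)$, and use the concentration of both responses. We get
\[
\E\psi_{M(\mu|_S)}\ge\Psi_S\ge\E\psi_{M(e^{Nw}\mu)}-\nu_S\cdot w-o(1)\ge\E\psi_{M(\mu|_S)}-\epsilon-o(1).
\]
We do this simultaneously for the given $h$, and for $h=0$ with an arbitrarily large bound on the paths. Then $\mu|_S$ has the required properties up to $O(\epsilon)$. Remove $S$ and repeat, $N^2$ times in all. The remaining mass is at most $e^{-N^2/m(\epsilon)}$. Finally let $\epsilon\to0$ slowly.
\end{proof}

Taking $h=0$ and a fixed $y$ gives the partition in Theorem \ref{main}(c).

\subsection{Second step: The Hamilton-Jacobi framework}

We use the algebra of Parisi matrices \cite{MP}. An element $A=(\tr A,[A])$ consists of a number and a right-continuous function of bounded variation on $[0,1)$, with $[A](0-)=0$. Its transform is
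\[
\widehat A(u)=\tr A-\int_u^1[A]-u[A](u),\qquad\text{so that}\qquad d\widehat A=-u\,d[A].
\]
The product is defined by $\tr AB=\tr A\tr B-\langle[A],[B]\rangle$ and
\[
[AB](u)=\widehat A(0)[B](u)+\widehat B(0)[A](u)-\int_0^u([A](u)-[A](t))([B](u)-[B](t))\,dt .
\]
It is commutative, associative, has unit $(1,0)$, and is continuous under bounded almost everywhere convergence. Moreover
\be\label{prod}
\widehat{AB}=\widehat A\widehat B,\qquad d[AB]=\widehat A(u-)\,d[B]+\widehat B(u)\,d[A].
\ee
Given $\bq$ and paths $p_1,p_2\le1$, put
\[
Q_i=(1,p_i),\qquad E=\Big(1+\theta-\sum_i\langle p_i,q_i\rangle,\ -q_1-q_2\Big),
\]
and define the Hamiltonian function
\be\label{H}
\cH=\tfrac12\tr\big[(EQ_1-1)(EQ_2-1)\big]-\tfrac12 .
\ee

Let $\mathcal C$ be the compact set of concave functions that are limits, along a sequence $N\to\infty$, of responses of systems of mass one. An \emph{$h$-limit} is a pair $(\Phi,\Phi_h)$ of limits of $\psi_\nu$ and $\E\psi_{M\nu}$, along normalized cells of Lemma \ref{phases} for which $\theta$ converges. Let $\mathcal R_\kappa$ be the set of pairs $\bq$ bounded by $R$ with $dq_i\ge\kappa\,du$, where $\kappa>0$.

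\begin{lemma}\label{HJ}
For $\Phi\in\mathcal C$ and $\bq\in\mathcal R_\kappa$ there are paths $p_1,p_2\le1$, depending continuously on $(\Phi,\bq)$, such that the derivative of $\Phi$ at $\bq$ towards any $\bq'$ is $-\frac12\sum_i\langle p_i,q_i'-q_i\rangle$. They satisfy
\be\label{CS}
d[F^2Q_i-F]\ge0\qquad\text{for every $F$ with }[F]=-q_i .
\ee
Uniformly over $h$-limits and $\bq\in\mathcal R_\kappa$,
\be\label{exp}
\Phi_h(\bq)=\Phi(\bq)+h\cH+o(h).
\ee
\end{lemma}

\begin{proof}
Take any systems whose responses converge to $\Phi$. Take $k$-step paths converging to $\bq$, with $\Delta_l\ge\kappa/(k+1)$, $k\to\infty$ and $k^4\le N$. We discuss the first party, and write $m_l=\bE_lx$. Integration by parts gives
\be\label{ibp}
\bE_{l-1}[z_l\cdot x]=\sqrt{N\Delta_l}\Big(1-\frac1{k+1}\sum_{j=l}^k\bE_{l-1}|m_j|^2\Big).
\ee

\emph{The gradient.} Let $p_1$ be a limit point of the paths with values $\bE|m_l|^2$, and similarly $p_2$. If $\bq'$ is Lipschitz and vanishes at $0$, passing to $\bq+t(\bq'-\bq)$ multiplies each $\Delta_l$ by $1+O(t)$. So (\ref{tilt}) and (\ref{ibp}) give, for small $t$ of either sign,
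\[
\Phi(\bq+t(\bq'-\bq))\ge\Phi(\bq)-\frac t2\sum_i\langle p_i,q_i'-q_i\rangle-O(t^2).
\]
By concavity this identifies the derivative, and the formula extends to all $\bq'$ by density. Hence the limit point is unique. Continuity follows by a diagonal argument.

\emph{Self-averaging.} Let $Y=N^{-1/2}\sum_l\beta_l\sqrt{\Delta_l}\,z_l\cdot x$ with bounded $\beta_l$. Adding $\pm tNY$ to the exponent produces two paths whose midpoint is $q_1+O(t^2)$. By (\ref{tilt}) and the concavity of $\Phi$,
\[
\bE e^{\zeta_1tNY}\,\bE e^{-\zeta_1tNY}\le e^{\zeta_1N(Ct^2+o(1))}.
\]
So the variance of $Y$ tends to zero.

Fix a continuity point $u\in(0,1)$ of $p_1$, and $l$ with $\zeta_l\to u$. Let $\ell(\zeta_j)=1-(k+1)^{-1}\sum_{i\ge j}\bE_l|m_i|^2$ for $j\ge l$. This random function is convex and $1$-Lipschitz, with initial slope $|m_l|^2$. Take $\beta_j=1/((k+1)\Delta_j)$ on an interval beyond $l$, and zero elsewhere. By (\ref{ibp}), $\bE_lY$ is a Riemann sum for the integral of $\ell$ over this interval. So $\ell$ converges in probability to $1-\int_\cdot^1p_1$. Hence $|m_l|^2\le p_1(u)+o(1)$ in probability. Its mean tends to $p_1(u)$, so $|m_l|^2\to p_1(u)$ in probability.

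Next let $\Gamma_l$ be the covariance of $x$ under $\bE_l$. For a unit vector $e$, let $\partial$ be the derivative in $z_l$ along $e$, and let $n=e\cdot z_l-\zeta_l\partial X_l$. As $X_l$ is convex, $\bE_{l-1}n^2=\bE_{l-1}\partial n\le1$. Therefore
\[
\zeta_1\sqrt{N\Delta_l}\;\bE_{l-1}\,e\cdot\Gamma_le\le\bE_{l-1}\partial(e\cdot m_l)=\bE_{l-1}[n\,e\cdot m_l]\le1 .
\]
It follows that $\bE\|\Gamma_{l-1}\|\le\bE|m_l-m_{l-1}|^2+o(1)$. So $\bE\|\Gamma_l\|\to0$ on average over $l$.

\emph{The force.} Here $Q_1$ refers to the finite system. Let $[F]=-q_1$, $F_l=\widehat F(\zeta_l)$ and $f=Z_1-F_kx$. The vector $n_l=z_l/\sqrt N-\zeta_l\sqrt{\Delta_l}\,m_l$ satisfies
\[
\bE_{l-1}n_l=0,\qquad\bE\,n_l\cdot m_l=\sqrt{\Delta_l}\,\widehat Q_1(\zeta_l),\qquad\bE|n_l|^2=1-\zeta_l\Delta_l\widehat Q_1(\zeta_l).
\]
The martingale $\bE_lf=N^{-1/2}\sum_{j\le l}\sqrt{\Delta_j}z_j-F_lm_l$ has increments $\sqrt{\Delta_l}\,n_l-F_{l-1}(m_l-m_{l-1})$. Comparing increments with (\ref{prod}), we find
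\be\label{force}
\begin{aligned}
\bE[m_l\cdot\bE_lf]&=-[FQ_1](\zeta_l),&\bE[x\cdot f]&=-\tr FQ_1,\\
\bE|\bE_lf|^2&=[F^2Q_1-F](\zeta_l),&\bE|f|^2&=\tr(F^2Q_1-F)+F_k .
\end{aligned}
\ee
This proves (\ref{CS}). By the previous paragraph, $x\cdot f$ and, for almost every $u$, $m_l\cdot\bE_lf$ are self-averaging.

\emph{The step.} Let $W(Y)=Z\cdot M(Y)v/\rho-\varphi(\ln\rho)$, and let $G'$ be a copy of $G$. The heat equation gives
\be\label{heat}
2\frac d{dh}\E\psi_{M\nu}=\E\,\bE\Big[D^2W[G',G']+|\nabla W|^2-\frac1{k+1}\sum_{l=0}^k|\bE_l\nabla W|^2\Big]_{Y=\sqrt hG}.
\ee
The integrand in $G$ is bounded. We may take $k\gg1/h$, and then $N$ as large as we like. So by compactness it suffices to show that the integrand tends to $2\cH$ along any sequence as above with $\|Y\|\to0$. The systems $M(Y)\nu$ then also have responses converging to $\Phi$. With an error $O(\|Y\|)$, we may evaluate the derivatives of $W$ at $Y=0$ and at the transported point.

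Put $b=Z\cdot v+1+\theta$ and $(f_1,f_2)=Z-bv/2$. At $Y=0$,
\[
\nabla W=yf_1^T+f_2x^T,\qquad\E_{G'}D^2W[G',G']=f_1\cdot x+f_2\cdot y-b+O\Big(\frac{1+|Z|}N\Big).
\]
Replace $b$ by its mean, and define $F_i$ by $[F_i]=-q_i$ and $\widehat F_i(1)=b/2$. Then $F_1+F_2=E$ by (\ref{ibp}). The conditional covariance of $f_2$ and $x$ has squared Euclidean norm at most $\|\Gamma_l\|\,\bE_l|f_2|^2$, and similarly for $f_1$ and $y$. So $\bE_l\nabla W$ factorizes in the limit. Self-averaging and (\ref{force}) turn the integrand of (\ref{heat}) into
\[
\tr\big[(F_1^2Q_1-F_1)Q_2+(F_2^2Q_2-F_2)Q_1+2F_1Q_1F_2Q_2-F_1Q_1-F_2Q_2\big]+o(1),
\]
which is $2\cH+o(1)$.
\end{proof}

We next find the sign of $\cH+\frac12$ at the extremal points of (\ref{V}). Define the path $\bar p$ and the functions $e_i\ge0$ by
\[
\int_u^1\bar p=\min_i\int_u^1p_i,\qquad e_i(u)=\int_u^1(p_i-\bar p),
\]
and let $\bar Q=(1,\bar p)$. The first-order condition for the supremum in (\ref{V}) is
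\be\label{compl}
\int e_1\,dq_1=\int e_2\,dq_2=0 .
\ee
For $p\in\cP_\delta$, the element $Q=(1,p)$ has an inverse $S$, with $[S]=-q_p$ and $\widehat S=s\circ p$. In particular $q_p$ depends smoothly on $p$. Put
\be\label{X}
X=(1+2\theta Q)(Q_1+Q_2)+2\Big(1+\theta+\ln\frac1\delta\Big)\frac{Q^2}{\tr Q^2}.
\ee
By (\ref{prod}), $X=(\tr X)(1,\tilde p)$ for a path $\tilde p\le1$. Also $\tr X\le C_\delta:=10+2\ln(1/\delta)$. We write $\dot p=(\tr X)(\tilde p-p)$.

\begin{lemma}\label{sign}
Assume (\ref{compl}).
\begin{itemize}
\item[(i)] If $\theta=0$ and (\ref{CS}) holds, then $\cH\le-\frac12$.
\item[(ii)] Suppose that $q_1+q_2=q_p$, and that $p$ minimizes $\Theta(p')=-\frac12\langle\bar p,q_{p'}\rangle-\psi_\circ(q_{p'})$ over $\cP_\delta$. Then the derivative of $\Theta$ at $p$ along $\dot p$ is at most $\cH+\frac12$.
\end{itemize}
\end{lemma}

\begin{proof}
The transform of $Q_i-\bar Q$ is $ue_i'-e_i$, and $e_1e_2=0$. So the product of these two elements has zero transform, and its function $[\,\cdot\,]$ vanishes at $0$. Hence
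\be\label{zero}
(Q_1-\bar Q)(Q_2-\bar Q)=0 .
\ee

(i) By (\ref{zero}),
\[
2\cH+1=\tr(E\bar Q-1)^2-\int e_1\,d[E^2Q_2-E]-\int e_2\,d[E^2Q_1-E].
\]
By (\ref{compl}), $\tr(E\bar Q-1)=0$, so the first term is at most zero. On each component of $\{e_1>0\}$ we have $dq_1=0$. There $\widehat E=\widehat F$ and $d[E]=d[F]$, for some $F$ with $[F]=-q_2$. So the first integral is nonnegative by (\ref{prod}) and (\ref{CS}). The second is treated in the same way.

(ii) Write $q=q_p$ and $D(u)=\int_u^1(p-\bar p)$. We claim that $D\le0$. For measurable $0\le\chi\le1$, let $d\dot q=-\chi\,dq$. Define $\dot S$ by $[\dot S]=-\dot q$ and $\tr Q^2\dot S=0$, and let $\dot Q=-Q^2\dot S$. By (\ref{prod}), $|d[\dot Q]|\le C\,dp$. Writing $Q^2/\tr Q^2=(1,p^*)$, the transform of $\dot S$ at $1$ is $\int(1-\int_u^1p^*)\,d\dot q\le0$. Hence $[\dot Q](1)\le0$, and $p+t[\dot Q]\in\cP_\delta$ for small $t>0$.

By (\ref{sphere}), minimality gives $\int D\chi\,dq\le0$. So $D\le0$ on the support of $dq$. Off this support $p$ is constant and $D$ is convex. Also $D(1)=0$, and $D$ is nondecreasing where $p=0$. This proves the claim.

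Put $c=\int D\,dq\le0$, $w_i=SQ_i-1$, $\bar w=S\bar Q-1$ and $\beta=\tr w_1Q_2$. By (\ref{compl}), $E=S+c+\theta$. Since $\tr Q_1Q_2\ge0$, (\ref{zero}) gives
\be\label{low}
2\cH+1\ge\tr\bar w(w_1+w_2)-\tr\bar w^2+2(c+\theta)\beta .
\ee
We have $\tr\bar w=-c\ge0$, while the transform of $\bar w$ at $0$ is $s(0)D(0)\le0$. Hence $\int[\bar w]\ge\tr\bar w\ge0$, and $\tr\bar w^2\le0$.

Let $D_1(u)=\int_u^1(p-p_1)\le0$. By (\ref{prod}), $\beta=\int D_1\,d[SQ_2]\le\int|D_1|\widehat Q_2\,dq$. The measure $dq$ is the image of $s^2dr$ on $[0,p(1))$ under $r\mapsto u=\zeta(r)$. At such $u$,
\[
|D_1|\le\int_u^1(1-p)\le\frac1s,\qquad\widehat Q_2\le1-\int_u^1p=\frac1s+r\zeta .
\]
So $\beta\le\int_0^{1-\delta}(1+\zeta s)\,dr\le1+\ln(1/\delta)$. In the same way $\tr\bar w\bar Q\le\int|D|\,dq=-c$. By (\ref{zero}),
\[
\beta=\tr\bar w(Q_1+Q_2-\bar Q)\ge\tr\bar w(Q_1+Q_2)+c .
\]

Finally, twice the derivative of $\Theta$ along $[A]-(\tr A)p$ is $\partial A:=\tr\bar wSA+c\tr A$. In particular
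\[
\partial Q_i=\tr\bar ww_i,\qquad\partial(QQ_i)\le\tr\bar wQ_i,\qquad\partial(Q^2/\tr Q^2)=c .
\]
In (\ref{low}), use the upper bound on $\beta$ for $c\beta$ and the lower bound for $\theta\beta$. This gives $2\cH+1\ge\partial X$.
\end{proof}

\subsection{Third step: Sum rules}

To use Lemma \ref{HJ} we keep all paths strictly increasing. Note that $s'=\zeta s^2$ and $s''=s^2\zeta'+2s'^2/s$. For $K\ge4\delta^{-3}$, let $\cP_{\delta,K}$ be the set of $p\in\cP_\delta$ for which $s'$ is locally Lipschitz, $s'(0)=0$, and $s''\le K$ on $[0,1-\delta]$. Equivalently,
\be\label{class}
(K\widehat Q^2-2u^2/\widehat Q)\,dp\ge du .
\ee
These sets become dense in $\cP_\delta$ as $K\to\infty$. The function $s''-2s'^2/s$ is concave in $s$, so both $\cP_\delta$ and $\cP_{\delta,K}$ are compact and convex \emph{in the variable $s$}.

For small $\eta>0$ and measurable $a:[0,1]\to[\eta,1-\eta]$, put $a_1=a$ and $a_2=1-a$. Let $\bq_{a,p}$ have components $\int_0^{p(u)}a_is^2dr$. These pairs are exactly the splittings of $q_p$ with $dq_i\ge\eta\,dq_p$. They depend continuously on $s$, uniformly in $a$, and lie in $\mathcal R_{\eta/K}$ when $p\in\cP_{\delta,K}$. Define
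\[
\cL_\Phi(a,s)=\Phi(\bq_{a,p})-\psi_\circ(q_p)+\eta\int_0^1\Big(s-\frac1{1-r}\Big)^2dr,\qquad
V^\eta_{\delta,K}(\Phi)=\min_{p\in\cP_{\delta,K}}\max_a\cL_\Phi .
\]

\begin{lemma}\label{select}
(i) If $\Phi$ is a response or a limit of responses, then $\cL_\Phi(a,\cdot)$ is strongly convex in $s\in L^2$.

(ii) Suppose that $\psi_\mu\to\Phi$, where $\Phi$ satisfies (\ref{semi}), with some finite constant, on paths bounded by $\delta^{-2}$. Fix $a$. Then any partition of $\mu$ into $e^{o(N)}$ parts has a part $\nu$ with
\[
\min_{\cP_{\delta,K}}\cL_{\psi_\nu}(a,\cdot)\ge\min_{\cP_{\delta,K}}\cL_\Phi(a,\cdot)-o(1).
\]
\end{lemma}

\begin{proof}
(i) All integrals here are over $[0,1-\delta]$. We use the stochastic control representation of (\ref{rec}), as in \cite{AC}. Since $\zeta s^2=s'$, it reads
\[
\psi_\mu(\bq_{a,p})+\frac12\int s^2=\sup_{u_1,u_2}\E\Big[\frac1N\ln\int e^{NZ\cdot v}d\mu-\frac12\sum_i\int a_is'|u_i|^2dr\Big].
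\]
Here $Z_i=\int a_is'u_i\,dr+N^{-1/2}\int\sqrt{a_i}\,s\,d\mathcal B_i$, the $\mathcal B_i$ are Brownian motions in $\mathbb R^N$, and the $u_i$ are adapted with $|u_i|\le1$. For fixed controls the bracket is convex in $s$. By (\ref{sphere}), $\psi_\circ(q_p)+\frac12\int s^2$ is affine in $s$. The last term of $\cL$ is strongly convex.

(ii) Let $s^\circ$ correspond to the path $(1-\delta)u$. Shrink $\cP_{\delta,K}$ towards $s^\circ$ by a factor close to one. By equicontinuity it suffices to prove the claim on the shrunken set. On it, $\zeta'$ is bounded above and below on $[0,1-\delta]$.

Let $s_*$ minimize $\cL_\Phi=\cL_\Phi(a,\cdot)$ on this set. By (\ref{union}) there are parts whose responses converge, along a subsequence, to some $\Phi'\le\Phi$ with $\cL_{\Phi'}(s_*)=\cL_\Phi(s_*)$.

For $s$ in the set and small $t$, both $s_\pm=s_*\pm t(s-s_*)$ correspond to paths in $\cP_\delta$. The associated pairs satisfy $\|\bq_\pm-\bq_*\|_\infty=O(t)$. Since $\zeta_*$ is bi-Lipschitz, they are differentiable in $t$ at $0$ for almost every $u$. So $\|\bq_++\bq_--2\bq_*\|_1=o(t)$, and (\ref{semi}) gives
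\[
\cL_\Phi(s_+)+\cL_\Phi(s_-)-2\cL_\Phi(s_*)\le o(t).
\]
As $\cL_\Phi(s_+)\ge\cL_\Phi(s_*)$, the convexity of $\cL_{\Phi'}$ yields
\[
\cL_{\Phi'}(s)-\cL_{\Phi'}(s_*)\ge\frac{\cL_{\Phi'}(s_*)-\cL_{\Phi'}(s_-)}t\ge\frac{\cL_\Phi(s_*)-\cL_\Phi(s_-)}t\ge-o(1).
\]
Let $t\to0$.
\end{proof}

We record the optimality condition in $a$. Let $\Phi\in\mathcal C$ and $p\in\cP_{\delta,K}$, let $a$ maximize $\Phi(\bq_{a,p})$, and let $p_1,p_2$ be given by Lemma \ref{HJ} at this point. Since $e_1e_2=0$, first-order optimality gives
\be\label{kkt}
\sum_i\int e_i\,dq_i=\eta\int(e_1+e_2)\,dq_p .
\ee
By concavity, for all $a'$ and $p'$,
\be\label{tangent}
\Phi(\bq_{a',p'})\le\Phi(\bq_{a,p})-\tfrac12\big\langle\bar p+\eta(p_1+p_2-2\bar p),\,q_{p'}-q_p\big\rangle .
\ee

Now fix a time $T=Jh$, and let $\mathsf M=M_J\cdots M_1$ be a product of independent steps. Below, $o(1)$ refers to $N\to\infty$ followed by $h\to0$.

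\begin{proposition}\label{upper}
In the standard gauge, for $p\in\cP_{\delta,K}$ and uniformly over systems $\mu$,
\[
\E\psi_{\mathsf M\mu}(q_p/2,q_p/2)\le\sup_{q_1+q_2=q_p}\psi_\mu(q_1,q_2)-\frac T2+o(1).
\]
\end{proposition}

\begin{proof}
Fix $\gamma>0$ and put $U(\Phi)=\max_a\Phi(\bq_{a,p})$. If $\eta$ is small, then $\cH\le-\frac12+\gamma$ at every maximizer of every $\Phi\in\mathcal C$. Otherwise we could let $\eta\to0$ and extract limits of the four paths $q_i,p_i$. By (\ref{kkt}) and (\ref{CS}), these would contradict Lemma \ref{sign}(i).

By Lemma \ref{HJ} and compactness, $U(\Phi_h)\le U(\Phi)+h(2\gamma-\frac12)$ for all $h$-limits with $h$ small. Apply this to the cells of $\mu$ given by Lemma \ref{phases}. The remainder is negligible, because a step changes masses by a factor at most $e^N$. By (\ref{union}) and concentration, for large $N$,
\[
\E U(\psi_{M\mu})\le U(\psi_\mu)+h(3\gamma-\tfrac12).
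\]
Iterate $J$ times.
\end{proof}

For the opposite bound we also penalize expansion. Fix a smooth $\chi\ge0$ with $\chi=0$ on $(-\infty,1]$, $0\le\chi'\le1$, and $\chi(t)=t-2$ for $t\ge3$.

\begin{proposition}\label{lower}
There is $\delta(T)>0$ such that, for every pure sequence of systems $\nu$, and with $\rho$ referring to $\mathsf M$,
\[
\frac1N\E\ln\int\rho^{-N}e^{-N\chi(\ln\rho)}d\nu\ge V_{\delta(T)}(\psi_\nu)-\frac T2-o(1).
\]
\end{proposition}

\begin{proof}
Put $\delta_J=\frac12$, $\delta_{j-1}=(1-C_{\delta_j}h)\delta_j$ and $K_j=\eta^{-1}\delta_j^{-3}$. As $C_\delta$ is linear in $\ln(1/\delta)$, we have $\delta_0\ge\delta(T)>0$ for all small $h$. Write $\mathcal V_j=V^\eta_{\delta_j,K_j}$. Fix $\gamma>0$, then $\eta$ small, then $h$ small.

Let $(\Phi,\Phi_h)$ be an $h$-limit. The function $\cL_\Phi$ is concave and weakly continuous in $a$, and convex in $s$. So it has a saddle point $(a,p)$ with $p\in\cP_{\delta_j,K_j}$. Let $\cH$ be evaluated there. By strong convexity and (\ref{exp}), the minimizer of $\cL_{\Phi_h}(a,\cdot)$ is within $O(\sqrt h)$ of that of $\cL_\Phi(a,\cdot)$. Hence, uniformly,
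\be\label{one}
\min_{\cP_{\delta_j,K_j}}\cL_{\Phi_h}(a,\cdot)\ge\mathcal V_j(\Phi)+h\cH-o(h).
\ee

By (\ref{tangent}), $p$ minimizes $\Theta$ over $\cP_{\delta_j,K_j}$ up to $O(\eta)$. As in the previous proof, (\ref{kkt}), Lemma \ref{sign}(ii) and compactness show that the derivative of $\Theta$ along $\dot p$ is at most $\cH+\frac12+\gamma$ when $\eta$ is small.

The path $p+h\dot p$ equals $(1-t)p+t\tilde p$ with $t\le C_{\delta_j}h$. Passing to it multiplies $1-p$, $\widehat Q$ and $dp$ by at least $1-t$. So it belongs to $\cP_{\delta_{j-1},K_{j-1}}$ by (\ref{class}). The last term of $\cL$ is $O(\eta)$-Lipschitz in $p$. Using (\ref{tangent}) again,
\be\label{two}
\mathcal V_{j-1}(\Phi)\le\mathcal V_j(\Phi)+h(\cH+\tfrac12+2\gamma).
\ee

We now iterate. Let $\nu_j$ be the image of $\nu$ after $j$ steps, with weight $\rho^{-N}e^{-N\chi(\ln\rho)}$, where $\rho$ refers to $M_j\cdots M_1$. Condition on the first $j-1$ steps, and suppose that $\nu'_{j-1}\le\nu_{j-1}$ is pure. Slice it into $O(N)$ parts on which $\ln\rho$ is within $1/N$ of a constant $t$. On each slice the next step acts, up to a bounded factor, with the gauge $\varphi(u)=u+\chi(t+u)-\chi(t)$. Split each slice by Lemma \ref{phases}.

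We may argue along subsequences. Apply Lemma \ref{select}(ii) to $\nu'_{j-1}$, with $a$ taken from a saddle point. One of the cells retains the value $\mathcal V_{j-1}$ up to $o(1)$; a remainder cannot, as its mass is too small. This cell defines an $h$-limit. By concentration, the response of its image converges in probability to $\Phi_h$, which satisfies (\ref{semi}). Split the image into pure cells by Lemma \ref{phases}, and apply Lemma \ref{select}(ii) once more. By (\ref{one}) and (\ref{two}), with probability tending to one there is a pure $\nu_j'\le\nu_j$ with
\[
\mathcal V_j(\psi_{\nu_j'})\ge\mathcal V_{j-1}(\psi_{\nu'_{j-1}})-h(\tfrac12+3\gamma).
\]

At the start, $\mathcal V_0\ge V_{\delta(T)}-O(\eta)$. At the end, $\cP_{\delta_J,K_J}$ contains paths tending to zero with $\eta$, so $\mathcal V_J(\psi_{\nu_J'})\le N^{-1}\ln|\nu_J|+\gamma$. Finally $N^{-1}\ln|\nu_J|\ge N^{-1}\ln|\nu|-2J\ge V_{\delta(T)}(\psi_\nu)-2J$ always holds, so we may take expectations.
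\end{proof}

\subsection{Fourth step: The conduction framework}

It remains to show that a long product of steps produces the original model. By the Cartan decomposition,
\[
\mathsf M=\begin{pmatrix}O_1'&0\\0&O_2'\end{pmatrix}
\begin{pmatrix}\cosh\xi&-\sinh\xi\\-\sinh\xi&\cosh\xi\end{pmatrix}
\begin{pmatrix}O_1&0\\0&O_2\end{pmatrix},
\]
with $\xi$ diagonal and $0\le\xi\le J$. The left factor changes neither $\rho$ nor the response, and we drop it. The law of $\mathsf M$ is invariant under conjugation by $O(N)\times O(N)$. So we may take $O_1,O_2$ to be independent Haar matrices, independent of $\xi$. The next lemma is Ohm's law for the transmission $\vartheta=N^{-1}\Tr\cosh^{-2}\xi$, well known in the physics of wires \cite{MPK}.

\begin{lemma}\label{ohm}
We have $\E\vartheta\le1/(1+T)+o(1)$ and $N^{-1}\E\ln\det\cosh\xi=T/2+o(1)$.
\end{lemma}

\begin{proof}
Let $A$ and $A_*$ be the upper and lower left blocks of a partial product, and let $r=A_*A^{-1}$. Then $A^{-T}A^{-1}=1-r^Tr$ has trace $N\vartheta$, and $|\det A|=\det\cosh\xi$. One step multiplies $A$ on the left by a matrix with bounded inverse, equal to
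\[
1+\sqrt h\,G^Tr+\tfrac h2G^TG+O(h^{3/2}\|G\|^3).
\]
Expand to second order and average over $G$. Up to $O(h^{3/2}+h/N)$, the quantity $\vartheta$ changes by $-h\vartheta+h\vartheta(1-\vartheta)=-h\vartheta^2$, and $N^{-1}\ln|\det A|$ changes by $h/2$. We conclude by Jensen's inequality.
\end{proof}

We need two facts about the measure $\rho^{2-N}dx\,dy$. Note that $e^{-J}\le\rho\le e^J$.

First, its $x$-marginal is uniform. The cone $|x|=|y|$ carries an $O(N,N)$-invariant measure, homogeneous of degree $2N-2$. Hence, for $f$ homogeneous of degree $-N$,
\[
\int f(v)\rho^{2-N}dx\,dy=\int f(\mathsf M^{-1}v)\,dx\,dy=\E_O\int f(\mathsf M^{-1}(x,Ox))\,dx .
\]
If $f$ depends only on the first component, the last integral is $\int f(Dx)dx=|\det D|^{-1}\int f\,dx$, for an invertible matrix $D$. So $\mathcal N=\int\rho^{2-N}dy$ does not depend on $x$.

Second, write $(O_1x,O_2y)=(b+a,b-a)/\sqrt{1+|a|^2}$, with $b\in\Sp$ and $a\perp b$. The image of this point is proportional to $(b'+a',b'-a')$, where $a'=e^\xi a$ and $b'=e^{-\xi}b$. The angle between $O_1x$ and $O_2y$ is $2\arctan|a|$ and has density proportional to $\sin^{N-2}$. The map $a\mapsto a'$ has Jacobian $e^{\Tr\xi}|b'|$. Therefore
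\be\label{coord}
\rho^{2-N}dx\,dy=c_N\frac{2^Ne^{-\Tr\xi}}{(1+|a|^2)^{N/2}}\Big(\frac{|a'|^2}{|a'|^2+|b'|^2}\Big)^{\frac{N-2}2}\frac{d|a'|\,de\,db}{|b'|},
\ee
where $c_N$ is of order $\sqrt N$ and $e=a'/|a'|$ is uniform on the unit sphere of $b'^\perp$. Moreover
\be\label{det}
0\le N^{-1}\ln\big(2^Ne^{-\Tr\xi}\det\cosh\xi\big)\le N^{-1}\Tr e^{-2\xi}\le\vartheta .
\ee

We also use that $N^{-1}\ln\mathcal Z(O)$ has Gaussian concentration at scale $N^{-1/2}$. On each component of $O(N)$ this is standard \cite{Mec}, as the function is Lipschitz. The means on the two components differ by $O(N^{-1/2})$, by Jensen's inequality applied to a uniformly random reflection.

\begin{proof}[Proof of Theorem \ref{main}(b)]
Apply Proposition \ref{lower} to $\nu=\nu_1\otimes\nu_2$. The integral there is at most
\[
e^{2J}\mathcal N\int\exp\Big(N\max_y\big\{g(y)-\chi(\ln\rho(x,y))\big\}\Big)d\mu_1(x).
\]
By (\ref{coord}), (\ref{det}) and Lemma \ref{ohm}, $N^{-1}\E\ln\mathcal N\le-T/2+1/T+o(1)$.

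The choice $y=O_2^TO_1x$ has $\rho\le1$, so a maximizing $y$ has $\rho\le e^{2L+3}$. Hence $|e^\xi(O_1x-O_2y)|\le C$, where now $C=C(L)$. Let $\mathcal E$ be spanned by the coordinates with $e^{\xi_i}\le\vartheta^{-1/4}$. Its dimension is at most $N\sqrt\vartheta$. The components of $O_1x$ and $O_2y$ orthogonal to $\mathcal E$ differ by at most $C\vartheta^{1/4}$. So the norms of their components in $\mathcal E$ differ by at most $C\vartheta^{1/8}$.

It follows that $|y-O_2^TPO_1x|\le C\vartheta^{1/8}$, where $P$ is the identity or a reflection along a vector from a fixed $\vartheta^{1/8}$-net of the unit sphere of $\mathcal E$. There are at most $2\exp(CN\vartheta^{1/4})$ such $P$. The last integral is then at most
\[
e^{CN\vartheta^{1/8}}\sum_P\mathcal Z(O_2^TPO_1).
\]
Given $\xi$, each $O_2^TPO_1$ is Haar distributed. By concentration and Lemma \ref{ohm},
\[
V_{\delta(T)}(\psi_{\nu_1},\psi_{\nu_2})\le A_N+CT^{-1/8}+o(1).
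\]
Since $T$ is arbitrary and $V_\delta$ is nondecreasing in $\delta$, this proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a) and (c)]
First let $\mu=e^{NF(x,y)}dx\,dy$, where $F$ has a bounded Lipschitz constant. Put $\mathcal Z_F(O)=\int e^{NF(x,Ox)}dx$ and $O=O_2^TO_1$. To bound $\psi_{\mathsf M\mu}(q_p/2,q_p/2)$ from below, restrict (\ref{coord}) to $1\le|a'|\le1+1/N$. With respect to $db\,de$, and apart from a factor $e^{o(N)}/\det\cosh\xi$, the Boltzmann weight is then at least
\[
\exp N\big\{F(O_1^Tb,O_2^Tb)+(Z_1-Z_2)\cdot e-C(1+|Z|)(|e^{-\xi}e|+|e^{-\xi}b|)\big\}.
\]

For fixed $b$, the second term alone has response $\psi_\circ(q_p)+o(1)$. Under its tilted law $e$ is uniform, so $\bE|e^{-\xi}e|^2\le2\vartheta$. The first term alone has integral $\mathcal Z_F(O)$. Under its Gibbs measure, $|e^{-\xi}b|^2$ has mean at most $\vartheta$, because $O_1$ is Haar given $O$. We use (\ref{tilt}) in the variable $e$, and then the concavity of $\mu\mapsto e^{N\psi_\mu}$ and Jensen's inequality in the variable $b$. With Lemma \ref{ohm} this gives
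\[
\E\psi_{\mathsf M\mu}(q_p/2,q_p/2)\ge\frac1N\E\ln\mathcal Z_F(O)+\psi_\circ(q_p)-\frac T2-\frac C{\sqrt T}-o(1).
\]
Compare with Proposition \ref{upper} and let $T\to\infty$. Letting $p$ run over a fine finite net of $\cP_\delta$, we obtain, uniformly in $F$,
\be\label{smooth}
N^{-1}\E\ln\mathcal Z_F(O)\le V_\delta(\psi_\mu)+o(1).
\ee

For the general case, let $\mathcal K$ be the Markov kernel on $\Sp$ with density proportional to $e^{Nx\cdot x'/\gamma^2}$. Then $\mu_{1,i}\mathcal K\otimes\mu_{2,j}\mathcal K=e^{NF_{ij}}dx\,dy$, where $F_{ij}$ is $2\gamma^{-2}$-Lipschitz. When tilted by $e^{NZ\cdot x'}$, the kernel moves a point by at most $C(\gamma+\gamma^2|Z|)$ on average. So by (\ref{tilt}) smoothing raises each response by at most $C\gamma$.

By Jensen's inequality, $\sum_{i,j}\mathcal Z_{F_{ij}}(O)\ge e^{-CN\gamma}\mathcal Z(O)$. Each $N^{-1}\ln\mathcal Z_{F_{ij}}$ concentrates, and there are $e^{o(N)}$ of them. Apply (\ref{smooth}) to each, and let $\gamma\to0$. This proves (a).

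For (c), apply (a) to the partitions of Lemma \ref{phases}. The choice $p=0$ shows that the pairs involving a remainder do not attain the maximum. Then (b) gives (\ref{formula}).
\end{proof}

\section{Free Ising parties}

\subsection{The Model}

Take $U_\sigma=U_\tau=0$, $N_\tau=N$ and $B=\beta I$ in (\ref{ham}). Then
\be\label{sep}
\mu_1=\sum_\sigma\delta_{\sigma/\sqrt N},\qquad g(y)=\frac1N\sum_{i=1}^N\phi(\sqrt Ny_i),
\ee
with $\phi(t)=\ln2\cosh\beta t$. We allow any Lipschitz $\phi$. This includes Ising perceptrons with $N$ orthogonal patterns and a Lipschitz loss.

Let $\mathcal M$ be the weakly compact set of probability measures $\nu$ on $\mathbb R$ with second moment $m_2(\nu)\le1$. For $\nu$ of finite support, let $X_0[\nu,w]$ be the outcome of the one-dimensional recursion (\ref{rec}) started from $\ln\int e^{Zt-q(1)t^2/2+w(t)}d\nu(t)$. Put
\[
\psi^\nu(q)=\inf_w\Big\{X_0[\nu,w]-\int w\,d\nu\Big\}-\frac{1-m_2(\nu)}2\int_0^1q .
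\]
Let $\psi^{\pm}$ be this function for the uniform law on $\{-1,1\}$, and let $\mathsf h$ denote differential entropy.

\begin{theorem}\label{ising}
The map $\nu\mapsto\psi^\nu$ extends continuously to $\mathcal M$. For the model (\ref{sep}), with any Lipschitz $\phi$,
\[
\lim_{N\to\infty}A_N=\ln2+\max_{\nu\in\mathcal M}\Big\{\int\phi\,d\nu+\mathsf h(\nu)-\frac12\ln(2\pi e)+\inf_{\delta>0}V_\delta(\psi^\pm,\psi^\nu)\Big\}.
\]
\end{theorem}

\subsection{The phases}

\begin{proof}[Proof of Theorem \ref{ising}]
By \cite[Theorems 1.1 and 2.4]{BCHIM}, the infimum over $w$ above is concave in $q$. By the same theorems, it is the limiting response of the uniform measure on the vectors $x$ for which $\sqrt Nx$ has a prescribed empirical law tending to $\nu$. For such vectors, the term subtracted in the response is $q(1)|x|^2/2$. In particular $\mu_1$ is pure, with response $\ln2+\psi^\pm$.

Fix $\nu\in\mathcal M$ and $\epsilon>0$. Let $\mu$ be a permutation invariant probability on $\Sp$ under which the empirical law of $\sqrt Nx$ lies in a small enough neighbourhood of $\nu$. Round the central quantiles of $x$ towards zero, and set aside its $\epsilon N$ extreme coordinates. This gives $x=x^\circ+e+O(\epsilon)$, where $e$ is $\epsilon N$-sparse and $e\perp x^\circ$. The vector $x^\circ$ is uniform on a single class as above, whose limiting law $\nu^\circ$ is close to $\nu$.

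The sparse vectors have an $\epsilon$-net of size $\exp(CN\epsilon\ln(1/\epsilon))$. A fixed vector $e$ contributes $-\frac12|e|^2\int q$ to the response. So (\ref{union}), applied to the laws of $x$ and of $x^\circ$, shows that
\[
\psi_\mu=\psi^{\nu^\circ}+O\big(\sqrt{\epsilon\ln(1/\epsilon)}\big)+o(1).
\]
This gives the continuous extension. It also shows that any such $\mu$ whose empirical laws converge uniformly to $\nu$ is pure, with response tending to $\psi^\nu$.

Split $\mu_2$ according to a partition of $\mathcal M$ whose mesh tends slowly to zero. Under $dy$, the empirical law of $\sqrt Ny$ satisfies a large deviation principle on $\mathcal M$ with rate $\frac12\ln(2\pi e)-\mathsf h(\nu)$ \cite{BDG}. Theorem \ref{main}(a,b) and Laplace's method give the claimed maximum, with $V_\delta$ in place of its infimum, up to $\omega(\delta)$. As $\delta\to0$, the expression being maximized decreases through upper semicontinuous functions on a compact set. So the limit commutes with the maximum.
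\end{proof}

\section{Conclusions and Outlooks}

We have shown that the pressure of two arbitrary parties of comparable sizes, joined by an orthogonally invariant coupling of bounded norm, is determined at every temperature by the pure phases of the isolated parties. In the language of \cite{BGGPT}, these phases supply the Cauchy datum, the length of a disordered wire is the time, and (\ref{V}) is a constant of the motion up to the drift $-T/2$. For free Ising parties with a flat spectrum, the phases are labelled by an empirical law and the limit involves only one-spin quantities.

The proof gives no rate of convergence in $N$, and it does not identify the law of the overlap. It also leaves out hard constraints, for which the landscape is not Lipschitz. It is natural to ask whether the same transfer matrices can be inserted on each edge of a network of several parties.

\end{document}
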